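# Delay Moments in Wireless LANs with Multipacket Reception: An Exact Criterion for Non-Critical Loads without Lock-Out

Claude

*Autonomous unpublished manuscript*

***Abstract -*** Zhang, Liew and Chen found necessary and sufficient conditions for finite mean delay and delay jitter in unsaturated WLANs with exponential backoff. Their analysis and its later extensions assume that all transmissions collide independently with one constant probability. We remove this decoupling assumption. For the exact Markov chain of $N$ buffered stations with $M$-packet reception, backoff factor $r$ and outcome-dependent slot lengths, we determine which moments of packet delay are finite, for every real order and including the boundary order. In particular, a stable network has finite mean delay if and only if, once one station is removed, the long-run fraction of slots carrying at least $M$ transmissions is below $1/r^2$.

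Two hypotheses are needed. The load must be non-critical: it must not exactly equal the throughput of a saturated station in any subnetwork. Also, no subnetwork may be busy enough to lock a further station out. We prove the second hypothesis for geometric backoff counters with initial window $W_0>r$, for all $N$, $M$ and loads, and for uniform counters with $W_0\ge 2r(N-1)/M$.

# I. INTRODUCTION

## A. Motivation and Summary of Contribution

A wireless local area network (WLAN) with exponential backoff (EB) can carry all of its traffic and still have infinite mean delay. Theorem 2 of Zhang, Liew and Chen [1] says when this happens in networks with multipacket reception (MPR). Let $\tilde\rho$ be the utilization of a station and $p_c$ the collision probability. Mean delay is finite if and only if $\tilde\rho<1$ and $p_c<1/r^2$. For delay jitter, that is, the variance of delay, $1/r^2$ is replaced by $1/r^3$.

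That theorem describes one queue whose attempts fail independently with probability $p_c$. In an actual network, collisions couple the windows and queues of all stations. Moments are decided by rare runs of collisions, and an approximation that is good on average need not describe such runs. Two questions follow: (i) does a criterion of this form hold for the coupled network, and (ii) which quantity then plays the role of $p_c$? Our contributions are as follows.

- We answer both questions for uniform and geometric backoff counters, assuming no lock-out and a non-critical load (hypotheses (A1) and (A2) of Section II). Let $p_n$ be the long-run probability that at least $M$ stations transmit in a network of $n$ stations. Theorem 2 shows that, for every real $m>0$, the delay $D$ satisfies
$$\mathrm E[D^m]<\infty\iff \tilde\rho<1\ \text{ and }\ \max_{1\le j\le N}(p_{N-j})^j<r^{-(m+1)}.$$
Here $\tilde\rho$ is the arrival rate divided by the least throughput of a saturated station. The $j$-th term describes $j$ stations that back off together. We also obtain the tail exponent of $D$.

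- Theorem 1 verifies (A1) for geometric counters with $W_0>r$, whatever the size and load of the network. It does so for uniform counters with $W_0\ge2r(N-1)/M$.

- For single-packet reception and geometric counters with $1-(1-1/W_0)^{N-1}<1/r$, we show that at most $N$ loads are critical. In this case $\tilde\rho<1$ means exactly that the offered load is below the saturation throughput.

- We give a two-station network whose jitter becomes infinite exactly at arrival rate $1/8$. The decoupled analysis predicts $7/64$.

## B. Related Work

Most delay analyses of EB adopt Bianchi's decoupling assumption [4]. Under it, Sakurai and Vu [5] found that high moments of the access delay diverge, and Cho and Jiang [6] treated moments of real order. The results of [1] were extended to higher moments in [2]. Geometric counters were studied in [3], which obtains the same threshold for mean delay in the decoupled model and checks it against the coupled network by simulation.

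Rigorous work on the coupled network has concentrated on stability. Bounds on the stable load of binary EB appear in [7]–[9]. Goldberg and Lapinskas [10] proved that all backoff protocols are unstable in the infinite-population model.

The two papers closest to ours mainly concern saturated stations, with geometric counters and $M=1$. Barletta and Borgonovo [11] identified $W_0>r$ as the condition for ergodicity and analyzed groups of stations that back off together. They also state a stability result for queues, which we do not use. Combes, Mathieu and Bonald [12] gave conditions for positive recurrence that compare $1/r$ with the busy probabilities of smaller networks. The idea that a station with a large window sees the network without itself is explicit in [12], and we build on it. Classifying a queueing system through its partly saturated versions is the induced-chain method of Malyshev and Menshikov [13].

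To our knowledge, no exact criterion for the delay moments of the buffered, coupled network was known. The additional difficulty is that a station accumulates a long queue while it backs off. When it returns, it changes the collision probability of the others for a comparably long time.

Section II describes the model, and Section III proves the criterion. Section IV relates it to the safe throughputs of [1], Section V gives two examples, and Section VI concludes.

# II. SYSTEM MODEL

## A. System Setup

There are $N>M\ge1$ stations. Each has an unlimited first-in-first-out queue fed by an independent Poisson process of rate $\lambda>0$. An arriving packet joins its queue at the end of the current slot. If at most $M$ stations transmit in a slot, they all succeed. Otherwise they all fail.

A head-of-line (HOL) packet that has failed $k$ times is in *stage* $k$. At the start of each stage it draws a counter, stays silent for that many slots, and then transmits. There is no retry limit. With $r>1$, we allow two counter laws.

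- *Uniform*, as in [1]. The counter is uniform on $\{0,\dots,W_k-1\}$, where $W_k=\lceil W_0r^k\rceil$ and $W_0\ge2$ is an integer.
- *Geometric*, as in [3], [11], [12]. The packet is sent in each slot with probability $1/W_k$, where $W_k=W_0r^k$ and $W_0>1$.

In both cases the probability mass function of the counter is nonincreasing and at most $1/W_k$.

Station $i$ has state $(Q_i,k_i,v_i)$, where $Q_i$ is its queue length and $k_i$ its stage. Its window is $w_i=W_{k_i}$. If backlogged, it transmits with probability $1/v_i$. The variable $v_i$ equals $w_i$ at the start of a stage. After a silent slot it decreases by one for uniform counters and is unchanged for geometric counters. An empty station has state $(0,0,W_0)$. The joint state $X_t$ at the start of slot $t$ is a Markov chain, whose kernel we denote by $P$.

## B. Length of Backoff Timeslots

Idle, collision and success slots have arbitrary positive lengths $T_{idle}$, $T_{coll}$ and $T_{succ}$. This covers the ALOHA, basic-access and RTS/CTS timings of [1]. The longest of the three is our unit of time.

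For a state $x$, let $\ell(x)$ be the mean length of the next slot. Let $s_i(x)$ be the probability that station $i$ succeeds in that slot, and $\psi(x)$ the probability that at least $M$ stations transmit in it.

The network is *stable* if the empty state is positive recurrent. The delay $D$, from arrival to delivery, then has the long-run distribution
$$\Pr\{D>t\}=\frac{\mathrm E[\text{packets in a cycle with delay}>t]}{\mathrm E[\text{packets in a cycle}]},\tag{1}$$
where cycles are separated by visits to the empty state. In an unstable network we regard all moments as infinite.

## C. Throughput and Operating Point

The *$(n,j)$-network* has $n$ stations, of which stations $1,\dots,j$ are saturated, meaning that their queues are infinite. The others are *ordinary* and have arrival rate $\lambda$. The network of interest is $(N,0)$. The *size* of a state is $|x|=\sum_{i}w_i+\sum_{i>j}Q_i$.

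A *round for station $i$* consists of two slots without arrivals. All backlogged stations transmit in the first, and only station $i$, if backlogged, transmits in the second. A round has positive probability from every state. Rounds can empty all ordinary queues, after which rounds for $1,\dots,j$ lead to a fixed *reference state* $x_*$. For $j=0$ this is the empty state.

One can insert an extra slot in which all backlogged stations transmit, so $x_*$ is aperiodic. We write $\tau=\min\{t\ge1:X_t=x_*\}$.

Call the $(n,j)$-network *ergodic* if it has a stationary law $\pi_{n,j}$. This law is unique, and hence symmetric among the saturated stations. For $j\ge1$, each of them has throughput
$$\mu(n,j)=\pi_{n,j}(s_1)/\pi_{n,j}(\ell).$$

We shall use the following *zero-drift principle*: if a finite stationary sequence has integrable increments, their mean is zero. It follows by truncating the sequence and using dominated convergence. For instance, $\pi_{n,j}(s_i)=\lambda\pi_{n,j}(\ell)$ for every ordinary station $i$.

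Our two hypotheses are the following.

**(A1) No lock-out.** Every ergodic $(n,j)$-network with $n<N$ has $\pi_{n,j}(\psi)<1/r$.

**(A2) Non-critical load.** Every ergodic $(n,j)$-network with $1\le j\le n\le N$ has $\mu(n,j)\ne\lambda$.

Hypothesis (A1) corresponds to the steady-state requirement $p_c<1/r$ of [1].

***Theorem 1:*** Hypothesis (A1) holds for every $\lambda$ if

(a) the counters are geometric and $W_0>r$, or

(b) the counters are uniform and $W_0\ge2r(N-1)/M$.

The proof is in Appendix A. For $M=1$ the condition in (a) is also necessary, since $\pi_{1,1}(\psi)=1/W_0$.

We let Poisson arrivals of rate $\lambda$ occur at saturated stations as well, and call arrivals minus departures the *net input*.

**Lemma 1:** If the $(n,j)$-network is ergodic and $\mu(n,j)<\lambda$, then the $(n,j')$-network is transient for every $j'<j$.

Proof: Start the $(n,j)$-network in its reference state. By the ergodic theorem, the net input of each saturated station tends to $+\infty$, so its minimum over time is almost surely finite.

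The $(n,j')$-network can reach the same state, except that $j-j'$ of the infinite queues are finite and as long as we please. It behaves as the $(n,j)$-network until one of these queues empties. If they are long enough, then with positive probability this never happens. ∎

For each $n$, therefore, at most one $j\ge1$ satisfies the hypothesis of Lemma 1. Denote it by $j_n$, and put $j_n=0$ if there is none. Lemma 4 will show that, under (A1) and (A2), the $(n,j)$-network is ergodic exactly when $j\ge j_n$. We may thus define
$$\tilde\rho=\max_{\max(1,j_N)\le j\le N}\frac{\lambda}{\mu(N,j)},\qquad p_n=\pi_{n,j_n}(\psi),\qquad p_c=\max_{1\le j\le N}(p_{N-j})^j,\tag{2}$$
with $p_0=0$. If $n$ ordinary stations form a stable network, $p_n$ is simply their stationary probability of at least $M$ transmissions. Since $N>M$ and (A1) holds, $0<p_c<1/r$. We write $p_c=r^{-\alpha}$, so that $\alpha>1$.

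# III. DELAY PERFORMANCE

This section assumes (A1) and (A2), and all networks have at most $N$ stations. Subsections III-A and III-B bound the access delay and the time needed to clear a backlog. Subsections III-C and III-D turn these rough bounds into matching upper and lower bounds, and III-E states the criterion.

Positive constants $c$ and $C$ may depend on the system parameters and may change from line to line. The $L^q$ norm is written $\|\cdot\|_q$.

## A. Medium-access delay

Take the closure $\mathcal X$ of the state space of an $(n,j)$-network in $[0,\infty]^{3n}$. This set is countable and compact. The transition rules extend to it with $1/\infty=0$. Transmission probabilities and state updates are continuous, so $P$ maps continuous functions to continuous functions.

Since $\mathcal X$ is countable, every invariant law is a mixture of the stationary laws of positive recurrent classes. We call these laws *extreme*.

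In such a class, a station either always has a finite stage or is *asleep*, with $k_i=v_i=\infty$. An asleep station never transmits, so its queue must be infinite. The remaining stations form an ergodic $(n',j')$-network. In particular, there are finitely many extreme laws.

The next lemma is the standard Krylov–Bogoliubov averaging argument.

**Lemma 2:** Let $f$ be continuous on $\mathcal X$, with $\pi(f)<a$ for every extreme law $\pi$. Then there is a bounded $g\ge0$ with $f+Pg-g\le a$.

Proof: For some $T$ we have $T^{-1}\sum_{t<T}P^tf\le a$ everywhere. Otherwise, choose a violating state $x_T$ for each $T$. A weak limit point of $T^{-1}\sum_{t<T}P^t(x_T,\cdot)$ would be an invariant law with $\pi(f)\ge a$.

The function $g=T^{-1}\sum_{t<T}(T-1-t)P^tf$ satisfies $f+Pg-g=T^{-1}\sum_{t<T}P^tf$. Add a constant to make it nonnegative. ∎

By (A1), fix $\beta>1$ such that $\pi_{n,j}(\psi)<r^{-\beta}$ for all ergodic networks with $n<N$. Fix also $\gamma$ with $1<\gamma<\min(\beta,2)$.

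**Lemma 3:** In every $(n,j)$-network, the following bounds hold conditionally on the past.

(i) A HOL packet in stage $k$ reaches stage $k+d$ with probability at most $Cr^{-\beta d}$.

(ii) The number of slots until it is delivered has $L^\gamma$ norm at most $CW_k$.

(iii) For a packet that has just become HOL, the number of slots it will spend in stages $b$ and above has $L^\gamma$ norm at most $\varepsilon_b$, where $\varepsilon_b\to0$ as $b\to\infty$.

Proof: While the packet is silent, the other $n-1$ stations evolve as a network of their own, independently of its counter. For that network Lemma 2 gives $\psi\le r^{-\beta}+g-Pg$.

Let $z$ be their state when stage $k$ starts, and let $(\eta_t)$ be the mass function of the counter. Since $\eta_t$ is nonincreasing, summation by parts bounds the collision probability by
$$\sum_t\eta_tP^t\psi(z)\le r^{-\beta}+\sum_t\eta_t\big(P^tg(z)-P^{t+1}g(z)\big)\le r^{-\beta}+\frac{\sup g}{W_k}.$$
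Multiply these bounds over successive stages, using the bound $1$ for a stage already in progress. Since $\sum_k1/W_k<\infty$, this proves (i).

The time spent in stage $k+d$ therefore has $L^\gamma$ norm at most $CW_{k+d}\,r^{-\beta d/\gamma}$. This is summable in $d$, and Minkowski's inequality gives (ii) and (iii). ∎

## B. Clearing a backlog

For an $(n,j)$-network put $j^*=\max(j,j_n)$. Let $F_b$ be the set of states that become the reference state of the $(n,j^*)$-network when $j^*-j$ ordinary queues of length at least $b$ are declared infinite and the ordinary stations are relabelled. If $j\ge j_n$, then $F_b=\{x_*\}$.

**Lemma 4:** There is a constant $K$ with the following property. For each $(n,j)$ and each integer $b\ge1$, there is a bounded $g\ge0$ such that $U=K\sum_{i>j}Q_i+g$ satisfies
$$PU-U\le-1+K^2\mathbf 1_{F_b}+K^2\mathbf 1\{\max_ik_i\ge b\}.\tag{3}$$
If $j\ge j_n$, then $\mathrm E_x[\tau^\gamma]\le C|x|^\gamma$ for every state $x$. In particular, the network is ergodic.

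Proof: The drift of $\sum_{i>j}Q_i$ is $f=\sum_{i>j}(\lambda\ell-s_i)\le N\lambda$. This function and the two indicators in (3) are continuous on $\mathcal X$. By Lemma 1, every extreme law $\pi$ is of one of three kinds.

- Some station is asleep. Then $\pi(\max_ik_i\ge b)=1$.
- No station is asleep and exactly $j^*$ queues are infinite. Then $\pi(F_b)$ has a positive lower bound independent of $b$.
- No station is asleep and $j'>j^*$ queues are infinite. Then $\mu(n,j')>\lambda$, by (A2) and the definition of $j_n$. Finite queues have zero mean drift, so $\pi(f)<0$.

For all large $K$, independently of $b$, the function $Kf-K^2\mathbf 1_{F_b}-K^2\mathbf 1\{\max_ik_i\ge b\}$ thus has mean below $-1$ under every extreme law. Lemma 2 gives (3).

Now let $j\ge j_n$ and $\sigma=\min(\tau,t)$. Summing (3) gives
$$\sigma\le U(x)+K^2+\mathcal M_\sigma+K^2H_\sigma.\tag{4}$$
Here $\mathcal M$ is a martingale whose increments have bounded conditional variance, and $H_\sigma$ counts the slots before $\sigma$ in which some stage is at least $b$. In particular, $\|\mathcal M_\sigma\|_\gamma\le C_b(\mathrm E\sigma)^{1/2}$.

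By Lemma 3(ii), the packets that are HOL at time $0$ contribute at most $C|x|$ to $\|H_\sigma\|_\gamma$.

At a given station, let $\xi_l$ be the total time that the $l$-th subsequent packet spends in stages $b$ and above. Set $\xi_l=0$ unless that packet becomes HOL by time $\sigma$. At most $\sigma$ packets do so. Split each $\xi_l$ into its conditional mean at the moment the packet becomes HOL and a martingale difference $\Delta_l$.

The conditional means add up to at most $\varepsilon_b\sigma$. The inequality of von Bahr and Esseen [14], valid for martingale differences and $1\le\gamma\le2$, gives
$$\mathrm E\Big|\sum_l\Delta_l\Big|^\gamma\le2\sum_l\mathrm E|\Delta_l|^\gamma\le2(2\varepsilon_b)^\gamma\,\mathrm E\sigma.$$
Hence $\|H_\sigma\|_\gamma\le C|x|+5N\varepsilon_b\|\sigma\|_\gamma$.

Fix $b$ with $5NK^2\varepsilon_b\le1/2$. Then (4) yields $\|\sigma\|_\gamma\le C|x|+C\|\sigma\|_\gamma^{1/2}$, and so $\|\sigma\|_\gamma\le C|x|$. Let $t\to\infty$. ∎

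## C. Upper bound on the cycle length

The *schedule* of a packet is the sequence of slots in which it would transmit if every attempt failed. It depends only on the packet's own counters, so it can be drawn in advance. Let $y(t)$ be the window that the schedule prescribes for slot $t$. The following lemma is proved in Appendix B.

**Lemma 5:** Let $q\ge1$. If a packet is HOL at time $0$ with window at most $L$, then for all $t\ge L$,
$$\|y(t)/t\|_q+\|t/y(t)\|_q\le C_q.$$
Moreover, $\mathrm E_x|X_t|^q\le C_q(|x|+t)^q$ in every $(n,j)$-network.

**Lemma 6:** If $j_N=0$ and $1\le\theta<\alpha$, then the $(N,0)$-network satisfies $\mathrm E_{x_*}[\tau^\theta]<\infty$.

Proof: Fix an integer $A\ge K(2+2N\lambda)+K^2+2$. We first show that, for integers $R>A$ and $h>N$,
$$\limsup_{L\to\infty}\ \sup_{|x|\le L}\Pr{}_x\{\tau>R^hL\}\le C_hR^{-\alpha(h-N)},\tag{5}$$
where $C_h$ does not depend on $R$.

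Start from a state with $|x|\le L$, where $L$ is an integer. Call the packets that are HOL at time $0$ *old*, and draw their schedules. Put $t_l=R^lL$. Let $S_l$ be the set of stations that still hold an old packet at time $t_l$.

We use two auxiliary parameters, $B$ and $b$. The symbol $o(1)$ denotes a bound that vanishes when first $L\to\infty$ and then $b\to\infty$, with $R,h,B$ fixed. It is uniform in $x$ and in everything on which we condition.

*Step 1: exceptional events.* Let $\mathcal G$ be the event that the schedules contain at most $B$ attempts in $[L,t_h)$, any two of them at least $\sqrt L$ slots apart.

By Lemma 5, all scheduled windows in this interval lie in $[L/B,BL]$, except with probability $O(1/B)$. Each schedule has $O(\log B)$ stages with such windows. A uniform counter in progress at time $0$ expires before slot $L$, and a geometric counter is memoryless. Hence each relevant counter has mass function at most $B/L$.

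Condition on all counters but one. This shows that two given attempts from these stages lie within $\sqrt L$ of each other with probability $O(B/\sqrt L)$. Thus $\Pr(\mathcal G^c)\le O(1/B)+o(1)$ for large $B$.

Let $\zeta$ be the first time $t$ at which one of the following has happened:

- more than $L+2N\lambda t$ packets have arrived;
- in more than $L$ slots, a packet that is not old has been in stage $b$ or above.

The law of large numbers controls the first event. By Lemma 3(iii) and Markov's inequality, the second occurs by time $t_h$ with probability at most $NR^h\varepsilon_b$. So $\Pr\{\zeta\le t_h\}=o(1)$.

*Step 2: one block.* Let $\nu_l$ be the least number of attempts that an old packet has scheduled in $[At_l,t_{l+1})$, with $\nu_l=\infty$ if there is no old packet. Define
$$E_l=\{S_{l+1}=S_l,\ \tau>t_{l+1},\ \zeta>t_{l+1}\}.$$
We claim that, for schedules in $\mathcal G$ and $0\le l<h$,
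$$\Pr(E_l\mid\text{schedules, history up to }t_l)\le p_c^{\,\nu_l-1}+o(1).\tag{6}$$

Write $j=|S_l|$ and $n=N-j$, and let $Z_t$ be the state of the $n$ stations outside $S_l$. Call a slot a *probe* if a station of $S_l$ is scheduled to transmit in it. Until one of these stations succeeds, $Z$ evolves as the $(n,0)$-network, except that each of at most $B$ probes carries one extra transmission.

We may assume $\zeta>t_l$. The function $U$ of Lemma 4 then satisfies $U(Z_{t_l})\le K(2+2N\lambda)t_l+O(1)$. The implied constants in this step may depend on $b$ and $B$.

Suppose that $E_l$ occurs and $Z$ avoids $F_b$ during $[t_l,At_l]$. Summing (3), with an $O(1)$ correction for the probes, gives
$$(A-1)t_l\le K(2+2N\lambda)t_l+K^2L+\mathcal M+O(1).$$
Here $\mathcal M$ is the martingale part, stopped at the first success in $S_l$. By the choice of $A$, this forces $\mathcal M\ge t_l-O(1)$. Its variance is $O(t_l)$, so by Chebyshev's inequality the probability is $o(1)$.

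If $j=0$, then $F_b$ consists of the empty state, because $j_N=0$. So $E_l$ forces $Z$ to avoid $F_b$, and (6) follows.

Now let $j\ge1$. We may assume $\nu_l\ge1$, since (6) is otherwise trivial. Condition on the first time $\sigma\in[t_l,At_l]$ at which $Z\in F_b$. Let $e_0<\dots<e_d$ be the probes in $[\sigma,t_{l+1})$, so that $j\nu_l\le d+1\le B$.

From time $\sigma$, couple $Z$ with an $(n,j_n)$-network $\hat Z$ that starts in its reference state and receives an extra transmission in each probe. The two agree until a station of $S_l$ succeeds or one of the $j_n$ long queues empties.

By Lemma 4 and aperiodicity, the unperturbed $(n,j_n)$-network converges in total variation to $\pi_{n,j_n}$ from every state. In particular, from any finite set of initial states, its laws at all times form a tight family. By induction on $i$, the states $\hat Z_{e_i+1}$ are tight, uniformly over the positions of the at most $B$ probes. This has two consequences.

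First, from each state the minimum over time of the unperturbed net input of a saturated station is almost surely finite. Adding over the intervals between probes, the minimum net input in $\hat Z$ is tight. Hence a queue of initial length at least $b$ empties with probability $o(1)$.

Second, consecutive probes are at least $\sqrt L$ apart. The conditional law of $\hat Z_{e_{i+1}}$, given the history up to time $e_i+1$, therefore converges in probability to $\pi_{n,j_n}$. So the probability that at least $M$ stations of $\hat Z$ transmit in each of $e_1,\dots,e_d$ is $p_n^d+o(1)$.

The event $E_l$ requires every probe to fail. Since $p_n^d\le p_c^{d/j}\le p_c^{\nu_l-1}$, this proves (6).

*Step 3: all blocks.* The sets $S_l$ change at most $N$ times. If $\tau>t_h$ and $\zeta>t_h$, then at least $h-N$ of the events $E_0,\dots,E_{h-1}$ occur. By (6),
$$\Pr{}_x\{\tau>t_h\}\le\sum_{|I|=h-N}\mathrm E\prod_{l\in I}p_c^{\,\nu_l-1}+O(1/B)+o(1),$$
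where $I$ ranges over subsets of $\{0,\dots,h-1\}$.

Each attempt raises the stage by one, so
$$p_c^{\,\nu_l}\le C\sum_{i\in S_0}\left(\frac{y_i(At_l)}{y_i(t_{l+1})}\right)^{\alpha}.$$
By Lemma 5 and the Cauchy–Schwarz inequality, the right side has $L^h$ norm at most $C_hR^{-\alpha}$. Apply Hölder's inequality to each product, and let $L$, $b$ and $B$ tend to infinity in this order. This proves (5).

*Step 4: iteration.* Choose $h$ and $q$ with $\alpha(1-N/h)(1-1/q)>\theta$, and put $u=R^h$. For $|x|\le L$, let $L'=\max(L,\lceil|X_{uL}|\rceil)$. For large $L$, Hölder's inequality, Lemma 5 and (5) give
$$\mathrm E_x\big[(L')^\theta;\ \tau>uL\big]\le C(uL)^\theta\,u^{-\alpha(1-N/h)(1-1/q)},$$
with $C$ independent of $R$. Fix $R$ so that the right side is at most $L^\theta/2$.

Start from $x_*$ with a large $L$, run for $uL$ slots, replace $L$ by $L'$, and repeat. Count the length of a run as zero if $\tau$ has occurred by its start. By the Markov property, run number $i=0,1,\dots$ has length with $L^\theta$ norm at most $uL\,2^{-i/\theta}$. These bounds are summable, so $\|\tau\|_\theta<\infty$. ∎

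## D. Lower bound on the delay tail

To decide the boundary order, we need a lower bound that loses only a constant factor. We therefore use rates of convergence.

Put $\epsilon=(\gamma-1)/2$, and consider an $(n,j_n)$-network with stationary law $\pi$. If $j_n\ge1$, its saturated stations have mean net input $a=\lambda\pi(\ell)-\pi(s_1)>0$ per slot. Let $\Theta$ be the least integer such that, for every $t\ge\Theta$, each of them has net input at least $at/2$ over the first $t$ slots. A station delivers at most one packet per slot, so net inputs never fall below $-\Theta$. If $j_n=0$, put $\Theta=0$.

Appendix B shows that, for all states $z$ and all $t\ge1$,
$$\|P^t(z,\cdot)-\pi\|_{TV}+\Pr{}_z\{\Theta>t\}\le C\Big(\frac{|z|}{t}+t^{-\epsilon}\Big),\qquad \pi\{x:|x|>t\}\le Ct^{-\epsilon}.\tag{7}$$

**Lemma 7:** If $j_N=0$, then $\Pr\{D>t\}\ge c\,t^{1-\alpha}$ for all large $t$.

Proof: Choose $j$ attaining the maximum that defines $p_c$. Put $n=N-j$ and $p=p_n$. Since $p>0$, we have $n\ge M$.

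Fix a set $S$ of $j$ stations, and designate $j_n$ of the stations outside $S$. With positive probability, a cycle begins with one arrival at every station. Start from the resulting state and draw the schedules of the $j$ packets in $S$. Let $e_1<e_2<\cdots$ be the probes, that is, the slots containing at least one of their attempts. Put $d_l=e_{l+1}-e_l$.

Consider the stage-$k$ attempt of one of these packets. Conditioning on all other counters, it lies within $r^{k/2}$ of another scheduled attempt of stage at most $k$ with probability $O(kr^{-k/2})$. By the Borel–Cantelli lemma, this happens only finitely often.

Charge each gap $d_l$ to an attempt of highest stage at its two ends. Each attempt is charged at most twice. Hence, almost surely, the numbers $u_l=\min(d_{l-1},d_l)^{1/2}$ satisfy
$$\sum_{l\ge2}u_l^{-\epsilon/2}<\infty.\tag{8}$$

Condition on schedules that satisfy (8). While the designated queues are nonempty, regard the state $Z$ of the outside stations as a state of the $(n,j_n)$-network. Let $G_l$ be the event that

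- at least $M$ outside stations transmit in each of the first $l$ probes;
- the designated queues stay nonempty up to probe $l$ and exceed $u_l$ just after it;
- $|Z|\le\sqrt{u_l}$ just after probe $l$.

We first check that $\Pr(G_l)>0$ for every large $l$. Let all outside stations transmit in every slot until a fixed number of slots before probe $l$. Meanwhile, let arrivals keep the designated queues long and keep exactly one packet at each other outside station.

In the remaining slots, use rounds to reach the reference state, adding one packet to each empty station in the last slot. These slots contain no probe, because $d_{l-1}\to\infty$. Finally, let all outside stations transmit in probe $l$. The resulting $|Z|$ is bounded by a constant, while $u_l\to\infty$.

Now suppose that $G_l$ holds and $l$ is large. The next $d_l-1$ slots contain no probe. By (7), we have $\Theta\le u_l$ except with probability $Cu_l^{-\epsilon}$. In that case no designated queue empties, and each has length at least $a(d_l-1)/2>\sqrt{d_l}\ge u_{l+1}$ at the next probe.

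Again by (7), the law of $Z$ at that probe is within $Cu_l^{-\epsilon}$ of $\pi$. Under $\pi$, at least $M$ stations transmit with probability $p$. One slot multiplies the size by at most $r+1$ and adds a Poisson number of packets. So under $\pi$ the new size exceeds $\sqrt{u_{l+1}}$ with probability at most $Cu_{l+1}^{-\epsilon/2}$. Altogether,
$$\Pr(G_{l+1}\mid G_l)\ge p-C\big(u_l^{-\epsilon/2}+u_{l+1}^{-\epsilon/2}\big).$$

By (8), $\liminf_lp^{-l}\Pr(G_l\mid\text{schedules})>0$ almost surely. Fatou's lemma removes the conditioning: the first $l$ probes all fail with probability at least $cp^l$.

After $jk$ failed probes, some packet of $S$ has entered stage $k$. A cycle therefore contains a packet that enters stage $k$ with probability at least $cp^{jk}=cp_c^k$.

For large $k$, the counter drawn by the first such packet exceeds $W_k/2$ with probability at least $1/3$. Given this, the expected number of arrivals at its station in the next $\lfloor W_k/4\rfloor$ slots is at least $cW_k$. Each of them waits at least $W_k/4$ slots. By (1),
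$$\Pr\{D>cr^k\}\ge c\,r^kp_c^k=c\,r^{k(1-\alpha)},$$
and the lemma follows by monotonicity in $t$. ∎

## E. Packet delay moments, mean packet delay, and delay jitter

***Theorem 2:*** Consider uniform or geometric counters, and assume (A1) and (A2). Define $\tilde\rho$ and $p_c$ by (2). The network is stable if $\tilde\rho<1$ and transient otherwise. For every real $m>0$,
$$\mathrm E[D^m]<\infty\quad\text{if and only if}\quad\tilde\rho<1\ \text{ and }\ p_c<1/r^{m+1}.$$
If $\tilde\rho<1$, then
$$\lim_{t\to\infty}\frac{\log\Pr\{D>t\}}{\log t}=1-\log_r\frac1{p_c}.$$

Proof: By (A2), $\tilde\rho\ne1$. If $\tilde\rho>1$, Lemma 1 shows that the network is transient. If $\tilde\rho<1$, then $j_N=0$, and the network is stable by Lemma 4.

A cycle of $\tau$ slots delivers at most $M\tau$ packets, each with delay at most $\tau$. Hence $\mathrm E[D^m]\le C\,\mathrm E_{x_*}[\tau^{m+1}]$, which is finite for $m+1<\alpha$ by Lemma 6. For $m+1\ge\alpha$, Lemma 7 shows that $\int^\infty t^{m-1}\Pr\{D>t\}\,dt$ diverges.

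The tail exponent follows from Lemma 7 and from Markov's inequality applied to the finite moments. ∎

***Remark 1:*** Every $p_n$ with $n<N$ is below $1/r$, so the terms with $j\ge m+1$ in $p_c$ never violate the criterion. Under (A1) and (A2), a stable network therefore satisfies
$$\mathrm E[D]<\infty\iff p_{N-1}<1/r^2,$$
$$\mathrm{VAR}[D]<\infty\iff p_{N-1}<1/r^3\ \text{ and }\ p_{N-2}^2<1/r^3.$$

***Remark 2:*** If $p_n\le p_{N-1}$ for all $n<N$, then $p_c=p_{N-1}$. We have not proved this monotonicity, and Theorem 2 does not need it.

# IV. SBMD AND SBDJ THROUGHPUTS

In [1], the safe-bounded-mean-delay (SBMD) and safe-bounded-delay-jitter (SBDJ) throughputs are capped at the saturation throughput. The cap is justified by an informal argument outside the decoupled model.

In the coupled network the cap is part of Theorem 2. Let $S_s=N\mu(N,N)$ be the true saturation throughput, in packets per unit time. Then $\tilde\rho\ge N\lambda/S_s$, so an offered load above $S_s$ makes the network transient. In the following case, $S_s$ is the only constraint on stability and (A2) is explicit.

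**Corollary 1:** Let $M=1$, and let the counters be geometric with $1-(1-1/W_0)^{N-1}<1/r$. Suppose that $\lambda$ is none of the $N$ numbers $\mu(n,n)$, $1\le n\le N$. Then for every $m>0$,
$$\mathrm E[D^m]<\infty\iff N\lambda<S_s\ \text{ and }\ p_c<1/r^{m+1}.$$

Proof: The assumption implies $W_0>r$, so (A1) holds. For $M=1$, the probability that some station other than $i$ transmits is $\psi-s_i$. Equation (9) of Appendix A and the zero-drift principle give, in any ergodic network,
$$(W_0-r)\,\pi(s_i)=\pi\big((1-r\psi)\mathbf 1\{Q_i>0\}\big).$$

Let $1\le j<n$. Comparing saturated station $1$ with ordinary station $n$, we get
$$(W_0-r)\big(\pi(s_1)-\lambda\pi(\ell)\big)=\pi\big((1-r\psi)\mathbf 1\{Q_n=0\}\big).$$
When $Q_n=0$, we have $\psi\le1-(1-1/W_0)^{N-1}<1/r$. The right side is therefore positive, and $\mu(n,j)>\lambda$.

Only the fully saturated networks can thus violate (A2), and their throughputs $\mu(n,n)$ do not depend on $\lambda$. For the same reason, $\tilde\rho<1$ if and only if $\lambda<\mu(N,N)$. Apply Theorem 2. ∎

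# V. NUMERICAL EXAMPLES

Both examples are slotted ALOHA systems with unit slots, $M=1$, $r=2$ and geometric counters.

*Two stations: an exact jitter threshold*

Take $N=2$ and $W_0=4$, so that Corollary 1 applies and $\mu(1,1)=1/4$. When both stations are saturated, each transmits in fewer than a quarter of the slots. Equation (9) and the zero-drift principle give $4\mu(2,2)>1-2\cdot\frac14$. Hence every $\lambda\le1/8$ is non-critical and has $\tilde\rho<1$.

A lone stable station never collides, so it transmits in a fraction $\lambda$ of the slots. Thus $p_c=p_1=\lambda$. Delay jitter is finite for every $\lambda<1/8$ and infinite at $\lambda=1/8$.

The decoupled equations (11) and (12) of [1] give $\lambda=p_c(1-p_c)$ instead. They predict infinite jitter from $\lambda=7/64$ onward, which is false on the interval $[7/64,1/8)$. They count retransmissions of the other station, and these do not occur while the tagged station is silent.

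*Many stations: an explicit necessary condition*

Let $W_0>2$ and assume (A2). Suppose also that the network of $N-1$ ordinary stations is stable. Put $\phi(p)=-(1-p)\ln(1-p)$. If the stations transmit with probabilities $h_i\le1/W_0$, then
$$\sum_is_i=(1-\psi)\sum_i\frac{h_i}{1-h_i}\le\frac{W_0}{W_0-1}\,\phi(\psi).$$
Since $\phi$ is concave, Jensen's inequality gives $(N-1)\lambda\le\frac{W_0}{W_0-1}\phi(p_{N-1})$. The function $\phi$ increases on $[0,1/4]$. By Remark 1, finite mean delay therefore requires
$$(N-1)\lambda<\frac{W_0}{W_0-1}\cdot\frac34\ln\frac43 .$$

The constant $\frac34\ln\frac43\approx0.2158$ is the decoupled SBMD throughput found in [3]. Under the stated assumptions it is thus an upper limit for the coupled network, up to the factors $N/(N-1)$ and $W_0/(W_0-1)$.

# VI. CONCLUSIONS AND DISCUSSIONS

For non-critical loads without lock-out, the criterion of [1] keeps its form in the coupled network and extends to moments of every real order. The relevant collision probability is that of the network from which the backed-off stations have been removed. For mean delay, removing a single station suffices.

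Three limitations remain. First, the probabilities $p_n$ are stationary quantities of smaller networks, and we have no closed form for them in general. Second, critical loads are not treated, and we have shown that they are finitely many only in the setting of Corollary 1. Third, for uniform counters we verified (A1) only when $W_0\ge2r(N-1)/M$. Whether a fixed initial window suffices for all $N$, as it does for geometric counters, is left open.

# APPENDIX A. PROOF OF THEOREM 1

Let $\pi$ be the stationary law of an ergodic $(n,j)$-network with $n<N$.

(a) Let $c_i(x)$ be the probability that at least $M$ stations other than $i$ transmit. For a backlogged station, $s_i=(1-c_i)/w_i$, and the one-slot change of its window has mean
$$\mathrm E[\Delta w_i\mid x]=\frac{c_i(r-1)w_i+(1-c_i)(W_0-w_i)}{w_i}=rc_i-1+W_0s_i.\tag{9}$$
Also $\mathrm E[\,|\Delta w_i|\mid x]\le r$. The zero-drift principle therefore applies to each $w_i$ and to $w^*=\max_iw_i$.

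If at least $M$ stations transmit, then either at least $M$ stations other than $i$ do, or station $i$ succeeds. Hence $\psi\le c_i+s_i$.

If some station is backlogged, the maximum $w^*$ is attained at a backlogged station $i$, and $s_i>0$. Then
$$\mathrm E[\Delta w^*\mid x]\ge\mathrm E[\Delta w_i\mid x]\ge r\psi-1+(W_0-r)s_i>r\psi-1.$$
If no station is backlogged, then $\Delta w^*=0$ and $\psi=0$, so the strict inequality holds again. Averaging under $\pi$ gives $0>r\pi(\psi)-1$.

(b) The length of every stage is stochastically at least uniform on $\{1,\dots,W_0\}$. Each station therefore transmits in at most a fraction $2/(W_0+1)$ of the slots. By Markov's inequality,
$$\pi(\psi)\le\frac{2(N-1)}{M(W_0+1)}<\frac1r.\qquad∎$$

# APPENDIX B. PROOFS OF LEMMA 5 AND (7)

*Proof of Lemma 5.* Stage $k$, or what remains of it, has a length whose $L^q$ norm is at most $C_qW_k$. If $y(t)\le t/u$, the stages with windows at most $t/u$ last more than $t$ slots in total. By the inequalities of Minkowski and Markov, this has probability at most $C_qu^{-q}$.

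Suppose that $y(t)\ge ut$, where $q$ is an integer and $u$ is large. Consider the $q$ stages preceding the first stage with window at least $ut$. They begin after time $0$, have windows at least $c_qut$, and last at most $t$ slots each. Their counters are independent, so this also has probability at most $C_qu^{-q}$. Since $q$ is arbitrary, the first assertion follows.

For the second assertion, put $t'=\lceil|x|\rceil+t$. The windows of the initial HOL packets are covered by the first assertion at time $t'$.

At most $Nt$ further packets become HOL by time $t$. By Lemma 3(i), the expected number of them that reach a window of at least $t'$ is at most $Ct(t')^{-\beta}\le C$. By the preceding argument, each of these goes on to a window of at least $ut'$ within $t'$ slots with conditional probability at most $C_qu^{-q}$. This bounds the moments of the windows. The queues grow by at most a Poisson variable of mean $N\lambda t$. ∎

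*Proof of (7).* Lemma 4 gives $\mathrm E_{x_*}[\tau^\gamma]<\infty$ and $\Pr_z\{\tau>t\}\le C|z|/t$. We use two classical results.

- For an irreducible aperiodic countable chain with $\mathrm E_{x_*}[\tau^\gamma]<\infty$ and $\gamma>1$, we have $\|P^t(x_*,\cdot)-\pi\|_{TV}=O(t^{1-\gamma})$ (Pitman [15]).
- Let $\xi_1,\xi_2,\dots$ be i.i.d. with $\mathrm E|\xi_1|^\gamma<\infty$ and $\gamma>1$. For every $\delta>0$, the probability that $|k^{-1}\sum_{i\le k}\xi_i-\mathrm E\xi_1|>\delta$ for some $k\ge t$ is $O(t^{1-\gamma})$ (Baum and Katz [16]).

Apply the first result to the closed class of $x_*$, and split according to whether $\tau\le t/2$. This gives the total variation bound.

For $\Theta$, start at $x_*$. Apply the second result to the cycle lengths and to the net input per cycle of each saturated station. Both have finite moments of order $\gamma$, and the mean net input is $a$ times the mean length.

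Suppose that all these averages are within $\delta$ of their means for every $k\ge t$. Then cycle $k+1$ lasts at most $2\delta k+C$ slots, and the net input falls by at most that amount within it. For small $\delta$, the net input over the first $t'$ slots is therefore at least $3at'/4$ for all $t'\ge Ct$.

From a general state $z$, the passage to $x_*$ takes $\tau$ slots and lowers the net input by at most $\tau$. Hence $\Theta\le C(\tau+t)$, except with probability $O(t^{1-\gamma})$. This gives the bound on $\Theta$.

Finally, the cycle formula for $\pi$ and Lemma 5 with $q=2$ give
$$\pi\{x:|x|>t\}\le\sum_{k\le\sqrt t}\Pr{}_{x_*}\{|X_k|>t\}+\sum_{k>\sqrt t}\Pr{}_{x_*}\{\tau>k\}\le Ct^{-1/2}+Ct^{-(\gamma-1)/2}.\qquad∎$$

# REFERENCES

[1] Y. J. Zhang, S. C. Liew and D. R. Chen, "Delay analysis for wireless local area networks with multipacket reception under finite load," arXiv:0802.3569, 2008.

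[2] Y. J. Zhang, S. C. Liew and D. R. Chen, "Sustainable throughput of wireless LANs with multi-packet reception capability under bounded delay-moment requirements," arXiv:1006.4228, 2010.

[3] S. C. Liew, Y. J. Zhang and D. R. Chen, "Bounded mean-delay throughput and non-starvation conditions in Aloha network," arXiv:0801.4054, 2008.

[4] G. Bianchi, "Performance analysis of the IEEE 802.11 distributed coordination function," *IEEE J. Sel. Areas Commun.*, vol. 18, 2000.

[5] T. Sakurai and H. L. Vu, "MAC access delay of IEEE 802.11 DCF," *IEEE Trans. Wireless Commun.*, vol. 6, 2007.

[6] J.-W. Cho and Y. Jiang, "Fundamentals of the backoff process in 802.11: Dichotomy of the aggregation," arXiv:0904.4155, 2009.

[7] J. Goodman, A. G. Greenberg, N. Madras and P. March, "Stability of binary exponential backoff," *J. ACM*, vol. 35, 1988.

[8] J. Håstad, T. Leighton and B. Rogoff, "Analysis of backoff protocols for multiple access channels," *SIAM J. Comput.*, vol. 25, 1996.

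[9] H. Al-Ammal, L. A. Goldberg and P. MacKenzie, "An improved stability bound for binary exponential backoff," *Theory Comput. Syst.*, vol. 34, 2001.

[10] L. A. Goldberg and J. Lapinskas, "The instability of all backoff protocols," arXiv:2602.21315, 2026.

[11] L. Barletta and F. Borgonovo, "Stability and instability conditions for slotted Aloha with exponential backoff," arXiv:1702.00991, 2017.

[12] R. Combes, F. Mathieu and T. Bonald, "Exponential backoff: Meta-stability and implicit admission control," arXiv:2609.37073, 2026.

[13] G. Fayolle, V. A. Malyshev and M. V. Menshikov, *Topics in the Constructive Theory of Countable Markov Chains*, Cambridge University Press, 1995.

[14] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.

[15] J. W. Pitman, "Uniform rates of convergence for Markov chain transition probabilities," *Z. Wahrsch. Verw. Gebiete*, vol. 29, 1974.

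[16] L. E. Baum and M. Katz, "Convergence rates in the law of large numbers," *Trans. Amer. Math. Soc.*, vol. 120, 1965.
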